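# A Short Proof of Asymptotic Normality for Propensity Score Weighting with Pseudo-observations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pseudo-observations make propensity score weighting available for right-censored outcomes, but each of them depends on the entire sample. Zeng, Li, Hu and Li obtained the limiting distribution of the weighting estimator from a second-order von Mises expansion in a $p$-variation space and the central limit theorem for U-statistics. We give a self-contained proof that needs none of these tools. We write the Kaplan–Meier estimator as a smooth function of nested averages, and pass from the true to the empirical distribution one observation at a time. Taylor's theorem in one real variable and the orthogonality of martingale differences then give the result. The proof covers survival probabilities and restricted means, multiple treatments, general tilting functions, unbounded weights and tied times. We also correct the placement of one term in the stated variance formula.

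*Key words and phrases:* Balancing weights, causal inference, influence function, jackknife, Kaplan–Meier estimator.

## 1. Introduction

Pseudo-observations (Andersen et al., 2003) replace a censored outcome by a jackknife statistic, which is then analyzed as a complete outcome. Andersen et al. (2017) combined them with inverse probability weighting. Zeng et al. (2023), henceforth ZLHL, extended this approach to multiple treatments and to the balancing weights of Li et al. (2018) and Li and Li (2019). Their Theorem 1 states that the resulting estimator is consistent and asymptotically normal. Its variance reflects both the jackknife and the estimation of the propensity scores.

The difficulty in that theorem is the dependence among pseudo-observations. Graw et al. (2009) approached it through a von Mises expansion. Jacobsen and Martinussen (2016) showed that the second-order term produces a U-statistic that changes the limiting variance. Overgaard et al. (2017) established a general theory using $p$-variation norms, and Overgaard (2024) gave martingale expressions for the resulting influence functions.

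The argument of ZLHL follows this line and has three layers. First, the Kaplan–Meier functional must be twice differentiable in a norm in which the empirical distribution converges sufficiently fast. Second, each pseudo-observation must be expanded to second order about the true distribution, with a remainder that is uniformly $o_p(N^{-1/2})$. Third, the weighted sum of these expansions must be analyzed as a U-statistic.

In this paper, we replace the three layers by one first-order linearization of the weighted average itself. We use Taylor expansions only over steps of length $O(1/N)$. Bounded directional derivatives are then enough, and no distance between the empirical and true distributions needs to be estimated. The required bounds can be read off a single formula for the Kaplan–Meier estimator. The second-order influence function enters the variance through the product rule, and no influence function has to be computed explicitly.

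Several ingredients come from earlier work. The stepwise interpolation is that of Jourdain and Tse (2021), who used it to prove central limit theorems for functionals of empirical measures. They also give differentiation rules like those of our Lemma 1. Peterson (1977) expressed the Kaplan–Meier estimator as an explicit function of subsurvival functions. The approximation of a pseudo-observation by an empirical influence function is the infinitesimal jackknife (Bouaziz, 2021; Parner et al., 2023). The unbiasedness property in Lemma 2 goes back to Graw et al. (2009), and we recall the mixture argument for it from the work of Overgaard et al. (2017, 2019). Our contribution is to combine these ideas with representation (A.2) into a short and complete proof.

## 2. Weighting estimators for censored outcomes

### 2.1 Data, estimands and assumptions

Consider $N$ independent and identically distributed units. A unit has covariates $X$, a treatment $Z\in\{1,\dots,J\}$, and nonnegative potential survival and censoring times $T(j)$ and $C(j)$. Put $T=T(Z)$, $C=C(Z)$, $\widetilde T=T\wedge C$ and $\Delta=\mathbf 1\{T\le C\}$. The observation $O=(Z,X,\widetilde T,\Delta)$ has law $F$ on a space $\mathcal S$, and $F_N$ is the empirical distribution of $O_1,\dots,O_N$. The propensity scores are $e_j(X)=\Pr(Z=j\mid X)$.

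Fix a finite time $t$ and $k\in\{1,2\}$. Let $\nu(T)=\mathbf 1\{T\ge t\}$ if $k=1$, and $\nu(T)=T\wedge t$ if $k=2$. For a tilting function $h\ge0$, the estimands are

$$
\tau_{j,j'}=m_j-m_{j'},\qquad m_j=\frac{\mathbb E\{h(X)\,\nu(T(j))\}}{\mathbb E\,h(X)} .
$$

We suppress $k$, $h$ and $t$ in the notation. For every $j$, we assume

- (A1) $T(j)$ is independent of $\mathbf 1\{Z=j\}$ given $X$;
- (A2) $0<e_j(X)<1$;
- (A3) $C$ is independent of $(T,Z,X)$.

ZLHL describe (A3) as independence of censoring from all other variables, and write it as independence of $C(j)$ from $(T(j),Z,X)$. Their formula implies (A3) when the $C(j)$ have a common law. Section 4 shows that it must be read in this way.

### 2.2 Pseudo-observations and balancing weights

For a probability measure $P$ on $\mathcal S$, define

$$
y_P(s)=P(\widetilde T\ge s),\qquad n_P(s)=P(\widetilde T=s,\Delta=1),\qquad \Lambda_P(ds)=\frac{P(\widetilde T\in ds,\Delta=1)}{y_P(s)} .
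$$

With $\Lambda_P^c$ the continuous part of $\Lambda_P$, the product-limit functional is

$$
S_P(u)=\exp\{-\Lambda_P^c[0,u)\}\prod_{s<u}\Big\{1-\frac{n_P(s)}{y_P(s)}\Big\}. \tag{2.1}
$$

Thus $S_{F_N}$ is the Kaplan–Meier estimator. Let $\phi(P)=S_P(t)$ if $k=1$, and $\phi(P)=\int_0^tS_P(u)\,du$ if $k=2$. The pseudo-observations are

$$
\widehat\theta_i=N\phi(F_N)-(N-1)\phi(F_N^{-i}),
$$

where $F_N^{-i}$ is the empirical distribution without unit $i$.

The propensity scores follow a model $e_j(X;\gamma)$ with true parameter $\gamma_0$ and maximum likelihood estimator $\widehat\gamma$. The tilting function may also depend on $\gamma$, as it does for the overlap weights, where $h=(\sum_l e_l^{-1})^{-1}$. Write

$$
a_j(O;\gamma)=\mathbf 1\{Z=j\}\,\frac{h(X;\gamma)}{e_j(X;\gamma)} .
$$

A dot denotes the gradient in $\gamma$, and an omitted $\gamma$ is understood to be $\gamma_0$. The estimator of ZLHL is

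$$
\widehat\tau_{j,j'}=\widehat m_j-\widehat m_{j'},\qquad
\widehat m_j=\frac{\sum_i a_j(O_i;\widehat\gamma)\,\widehat\theta_i}{\sum_i a_j(O_i;\widehat\gamma)} .
$$

## 3. Asymptotic properties

ZLHL defer their regularity conditions to a supplement, which we have not consulted. We use the following standard ones.

- (R1) $c=\Pr(\widetilde T\ge t)>0$.
- (R2) $\widehat\gamma-\gamma_0=N^{-1}\sum_i \mathbf I^{-1}\mathbf S(O_i)+o_p(N^{-1/2})$, where the score $\mathbf S$ has mean zero and finite, nonsingular covariance matrix $\mathbf I$.
- (R3) $0<\mathbb E\,h(X)<\infty$ and $\mathbb E\,a_j(O)^2<\infty$. On a neighborhood of $\gamma_0$, $a_j(O;\gamma)$ is continuously differentiable in $\gamma$, and $\mathbb E\sup_\gamma\|\dot a_j(O;\gamma)\|<\infty$.

Condition (R1) is the positivity condition behind the differentiability of $\phi$, which ZLHL assume. Conditions (R2) and (R3) are the usual requirements for weighting with complete outcomes.

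We first outline the argument. Write $\phi'_P(H)$ for the derivative of $\phi$ at $P$ in the direction $H$. Write $D_o$ for differentiation in the fixed direction $\delta_o-F$, where $\delta_o$ is the point mass at $o$. The influence functions of ZLHL are

$$
\phi'(o)=D_o\phi(F),\qquad \phi''(o,o')=D_{o'}D_o\phi(F),
$$

and we put $\theta=\phi(F)$. Define

$$
\vartheta(P,o)=\phi(P)+\phi'_P(\delta_o-P).
$$

Evaluating and differentiating at $P=F$ gives

$$
\vartheta(F,o)=\theta+\phi'(o),\qquad
D_{o'}\vartheta(F,o)=\phi'(o')+\phi''(o,o')-\phi'(o')=\phi''(o,o'). \tag{3.1}
$$

One Taylor step shows that $\widehat\theta_i=\vartheta(F_N,O_i)+O(1/N)$. Up to this error, an average of pseudo-observations with weights $a(O_i)$ is the plug-in statistic $\Phi(F_N)$, where

$$
\Phi(P)=\int a(x)\,\vartheta(P,x)\,P(dx). \tag{3.2}
$$

A further $N$ Taylor steps, leading from $F$ to $F_N$, show that $\Phi(F_N)$ is asymptotically linear. Since $P$ occurs twice in (3.2), its influence function has two parts. They give the first two terms of (3.3) below, and estimation of $\gamma$ gives the third.

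**Theorem 1** (ZLHL, Theorem 1). *Assume (A1)–(A3) and (R1)–(R3). For $k=1,2$ and any treatments $j,j'$,*

*(a) $\widehat\tau_{j,j'}\to\tau_{j,j'}$ in probability;*

*(b) $\sqrt N(\widehat\tau_{j,j'}-\tau_{j,j'})$ converges in distribution to a centered normal law with variance*

$$
\sigma^2=\mathbb E\{\Psi_j(O)-\Psi_{j'}(O)\}^2\big/\{\mathbb E\,h(X)\}^2,
$$

*where*

$$
\Psi_j(O)=a_j(O)\{\theta+\phi'(O)-m_j\}+q_j(O)+B_j^{\mathsf T}\mathbf I^{-1}\mathbf S(O), \tag{3.3}
$$

$$
q_j(o)=\mathbb E\{a_j(O)\,\phi''(O,o)\},\qquad B_j=\mathbb E\big[\dot a_j(O)\{\theta+\phi'(O)-m_j\}\big].
$$

The proof is in Appendix A. Three remarks relate this statement to the original one.

**Remark 1.** In place of $q_j(O_i)$, ZLHL use $Q_i=(N-1)^{-1}\sum_{l\ne i}a_j(O_l)\phi''(O_l,O_i)$. Given $O_i$, this is an average of independent terms with mean $q_j(O_i)$. We show below that $\phi''$ is bounded, so $\mathbb E\{Q_i-q_j(O_i)\}^2=O(1/N)$. The variance formula computed with $Q_i$ therefore converges to $\sigma^2$.

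**Remark 2.** Display (3.5) of the arXiv version of ZLHL places $Q_i$ inside the braces of our (3.3), where it is multiplied by the weight a second time. We take this to be a misprint. Multiplying $h$ by a constant leaves the estimator unchanged, but can change the printed variance, as Section 4 shows.

**Remark 3.** We use the left-continuous version (2.1) because it matches $\mathbf 1\{T\ge t\}$ even when $T$ has an atom at $t$. ZLHL use the right-continuous version. The two give the same pseudo-observations when $k=2$, and almost surely when $k=1$ and $\Pr(T=t)=0$.

## 4. A worked example

This section justifies Remark 2 and our reading of (A3). It is not used in the proof.

Take two treatments with $e_1=e_2=1/2$ and no covariates. Let $T(1)=4$ and $T(2)=2$, and let $C$ equal $1$ or $5$ with probability $1/2$ each, independently of $Z$. For $k=1$ and $t=3$, we have $m_1=1$ and $m_2=0$. For a law $P$ on the four possible values of $O$, we have $\phi=\phi(P)=P(Z=1\mid\Delta=1)$. With $\pi=P(\Delta=1)$,

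$$
\vartheta(P,O)=\phi+\Delta\,(\mathbf 1\{Z=1\}-\phi)/\pi .
$$

Let $h$ be a constant $\lambda$, and put $\xi=2\Delta-1$. Then $B_1=B_2=0$, and the first term of (3.3) contributes $\lambda\xi$ to $\Psi_1-\Psi_2$. By (3.1), $q_1$ and $q_2$ are the derivatives at $F$, where $\phi=\pi=1/2$, of

$$
\mathbb E\{a_1(O)\vartheta(P,O)\}=\lambda\Big(\phi+\frac{1-\phi}{2\pi}\Big),\qquad
\mathbb E\{a_2(O)\vartheta(P,O)\}=\lambda\Big(\phi-\frac{\phi}{2\pi}\Big).
$$

Hence $q_1=-q_2=-\lambda\xi/2$, and $\sigma^2=0$ for every $\lambda$. With $a_jq_j$ in place of $q_j$, the formula gives $(1-\lambda)^2$. This is $0$ for inverse probability weights and $9/16$ for overlap weights, although the two estimators coincide here.

Now keep the law of $C(1)$ but set $C(2)=5$. Each $C(j)$ is still independent of $(T(j),Z)$, but now $\phi(F)=1/3$ and $\pi=3/4$. By Proposition 1 below, the estimator converges to $7/9-(-1/9)=8/9$, whereas $\tau_{1,2}=1$. Consistency can thus fail when the censoring law differs between arms.

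## 5. Discussion

The empirical distribution need not approach $F$ in total variation, which is why earlier treatments work in a weaker norm. Our proof needs only total variation bounds because consecutive measures on the path from $F$ to $F_N$ are close. The rate $N^{-1/2}$ comes from the orthogonality of the increments.

Proposition 1 uses only the fact that $\phi$ is a nested average in the sense of Appendix A.1. It therefore applies to pseudo-observations from any estimator of that form. We have not treated the other results of ZLHL, on the optimality of overlap weights, augmented estimators and covariate-dependent censoring.

## Appendix A. Proof of Theorem 1

We write $Pb=\int b\,dP$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letter $K$ denotes finite constants that do not depend on $N$, on the sample, or on the points and indices involved.

### A.1 The Kaplan–Meier estimator as a nested average

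Let $P$ be a finite signed measure on $\mathcal S$. Let $z$ be a finite list of variables, each ranging over $\mathcal S$ or over a bounded interval. We call $f(P,z)$ a *nested average* if it is built from bounded measurable functions of such variables by finitely many of the following operations:

1. applying a $C^\infty$ function $\mathbb R^d\to\mathbb R$ to $d$ functions already built;
2. integrating out one variable, against $P$ if it ranges over $\mathcal S$ and against Lebesgue measure otherwise.

**Lemma 1.** *A nested average $f$ is bounded, uniformly in $z$, on every set of measures of bounded total variation. There is a nested average $\partial f$ such that, for every finite signed measure $H$,*

$$
\frac{d}{d\epsilon}f(P+\epsilon H,z)\Big|_{\epsilon=0}=\int\partial f(P,z,o)\,H(do). \tag{A.1}
$$

*Proof.* We use induction on the construction. Both operations preserve boundedness. If $f$ does not involve $P$, take $\partial f=0$. For the first operation, use the chain rule. For a Lebesgue integral, differentiate under the integral sign. For $\int f(P,z,x)\,P(dx)$, the product rule gives the kernel

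$$
f(P,z,o)+\int\partial f(P,z,x,o)\,P(dx).
$$

Boundedness justifies the interchanges of derivatives and integrals. Each kernel obtained is again a nested average. ∎

By iteration, directional derivatives of every order exist. They are iterated integrals of bounded kernels against the directions.

Now let $P$ be a probability measure with $y_P(t)>0$. Since $-\log(1-n/y)=\int_0^1 n\,(y-rn)^{-1}dr$, the two factors of (2.1) combine into

$$
S_P(u)=\exp\left\{-\int_{\mathcal S}\int_0^1\frac{\Delta\,\mathbf 1\{\widetilde T<u\}}{y_P(\widetilde T)-r\,n_P(\widetilde T)}\,dr\,dP\right\},\qquad 0\le u\le t. \tag{A.2}
$$

Here $y_P$ and $n_P$ are integrals of indicators against $P$. The denominator is at least $y_P(t)$ whenever $\widetilde T<t$.

In (A.2), replace the reciprocal by a $C^\infty$ function on $\mathbb R$ that equals $1/x$ for $x\ge c/2$. This makes $\phi$ a nested average for both values of $k$. It does not change $\phi(P)$ at probability measures with $y_P(t)\ge c/2$, so it does not change $\theta$, $\phi'$ or $\phi''$. Nor does it change any $\widehat\theta_i$ when at least $1+Nc/2$ units have $\widetilde T_i\ge t$, an event whose probability tends to one.

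We therefore work with the modified $\phi$ from now on. By Lemma 1, $\vartheta$ is also a nested average, and $\phi'$ and $\phi''$ are bounded. Because $F_N^{-i}=F_N-(\delta_{O_i}-F_N)/(N-1)$, Taylor's theorem with a bounded second derivative gives

$$
|\widehat\theta_i-\vartheta(F_N,O_i)|\le K/N,\qquad\text{and hence}\qquad|\widehat\theta_i|\le K. \tag{A.3}
$$

### A.2 Weighted averages of pseudo-observations

**Proposition 1.** *Assume (R1), and let $a$ be a measurable function on $\mathcal S$. If $Fa^2<\infty$, then $q_a(o)=\mathbb E\{a(O)\phi''(O,o)\}$ is bounded, has mean zero, and*

$$
\frac1N\sum_{i=1}^Na(O_i)\widehat\theta_i=\frac1N\sum_{i=1}^N\big[a(O_i)\{\theta+\phi'(O_i)\}+q_a(O_i)\big]+O_p(1/N).
$$

*If only $F|a|<\infty$, the left side converges in probability to $\mathbb E[a(O)\{\theta+\phi'(O)\}]$.*

*Proof.* Let $Fa^2<\infty$, and define $\Phi$ by (3.2). By (A.3), the left side is $\Phi(F_N)+O_p(1/N)$. By the product rule and (3.1),

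$$
D_o\Phi(F)=a(o)\{\theta+\phi'(o)\}-\Phi(F)+q_a(o).
$$

It is therefore enough to show that

$$
\Big\|\Phi(F_N)-\Phi(F)-\frac1N\sum_{m=1}^ND_{O_m}\Phi(F)\Big\|_2\le\frac KN. \tag{A.4}
$$

In a derivative $D_{o_1}\cdots D_{o_r}\Phi(P)$, either all differentiations fall on $\vartheta$, or exactly one of them replaces $P(dx)$ by $(\delta_{o_s}-F)(dx)$. Lemma 1 thus gives, for $1\le r\le3$ and probability measures $P$ with $P|a|<\infty$,

$$
|D_{o_1}\cdots D_{o_r}\Phi(P)|\le K\Big\{P|a|+F|a|+\sum_{s=1}^r|a(o_s)|\Big\}. \tag{A.5}
$$

Each $o_s$ enters only through an integral against $\delta_{o_s}-F$. Consequently,

$$
\int D_{o_1}\cdots D_{o_r}\Phi(P)\,F(do_s)=0. \tag{A.6}
$$

In particular, $q_a$ has mean zero.

Join $F=P_0$ to $F_N=P_N$ by the polygonal path with vertices

$$
P_n=F+\frac1N\sum_{m\le n}(\delta_{O_m}-F).
$$

Every point $P$ of this path is a probability measure with $P|a|\le F|a|+F_N|a|$. This upper bound has $L^2$ norm at most $2(Fa^2)^{1/2}$.

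Let $f$ be either $\Phi$, with $\kappa=1$, or $D_o\Phi$ for a fixed $o$, with $\kappa=1+|a(o)|$. By (A.5), $|D_{O_m}f|$ and $|D_{O_m}^2f|$ are bounded along the path by a random variable with $L^2$ norm at most $K\kappa$. Applying Taylor's theorem on each edge and summing gives, for $n\le N$,

$$
f(P_n)-f(F)=\frac1N\sum_{m\le n}D_{O_m}f(P_{m-1})+R_n,\qquad\|R_n\|_2\le\frac{K\kappa}N. \tag{A.7}
$$

Since $P_{m-1}$ depends only on $O_1,\dots,O_{m-1}$, (A.6) shows that the summands are martingale differences. They are therefore orthogonal, and

$$
\|f(P_n)-f(F)\|_2\le K\kappa/\sqrt N .
$$

Use this bound with $f=D_o\Phi$ and $n=m-1$, square it, and integrate over $o$ with respect to $F$. As $O_m$ is independent of $P_{m-1}$, we obtain

$$
\|\zeta_m\|_2\le K/\sqrt N,\qquad\text{where}\quad\zeta_m=D_{O_m}\Phi(P_{m-1})-D_{O_m}\Phi(F).
$$

By (A.6), the $\zeta_m$ are also martingale differences, so $\|N^{-1}\sum_m\zeta_m\|_2\le K/N$. Together with (A.7) for $f=\Phi$ and $n=N$, this proves (A.4).

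For the last assertion, apply the expansion and the law of large numbers to $a\mathbf 1\{|a|\le M\}$. By (A.3), truncation changes the average and its claimed limit by at most $K\,F(|a|\mathbf 1\{|a|>M\})$ in $L^1$. Let $M\to\infty$. ∎

### A.3 Centering

**Lemma 2.** *Under (A1)–(A3), (R1) and (R3), $\mathbb E\,a_j(O)=\mathbb E\,h(X)$ and $\mathbb E[a_j(O)\{\theta+\phi'(O)-m_j\}]=0$.*

*Proof.* Put $b=a_j/\mathbb E\,h(X)$. Conditioning on $X$ and using (A1) and (A2) gives $\mathbb E\,b=1$ and $\mathbb E\{b\,\nu(T)\}=m_j$.

For $0\le\epsilon\le1/2$, reweight the law of $(Z,X,T,C)$ by the density $1-\epsilon+\epsilon b$. The law of $O$ becomes $F_\epsilon=F+\epsilon(bF-F)$, and $y_{F_\epsilon}(t)\ge c/2$. Since $b$ depends only on $(Z,X)$, assumption (A3) still holds under the new law.

The factor $\Pr(C\ge s)$ therefore cancels from $\Lambda_{F_\epsilon}(ds)$ for $s<t$. What remains is the hazard measure $\Pr_\epsilon(T\in ds)/\Pr_\epsilon(T\ge s)$ of $T$ under the new law. The product limit (2.1) of this hazard measure is the survival function $\Pr_\epsilon(T\ge u)$ (see Gill and Johansen, 1990). Hence

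$$
\phi(F_\epsilon)=(1-\epsilon)\,\mathbb E\,\nu(T)+\epsilon\,m_j .
$$

Setting $\epsilon=0$ gives $\theta=\mathbb E\,\nu(T)$, and differentiating there gives $\phi'_F(bF-F)=m_j-\theta$. By (A.1) and $\mathbb E\,b=1$, the left side of the last equation equals $\mathbb E\{b\,\phi'(O)\}$. ∎

### A.4 Estimated weights

Let $U_N(\gamma)=N^{-1}\sum_ia_j(O_i;\gamma)(\widehat\theta_i-m_j)$, so that

$$
\widehat m_j-m_j=U_N(\widehat\gamma)\big/F_Na_j(\cdot\,;\widehat\gamma).
$$

By the mean value theorem, (R2), (R3) and Lemma 2, the denominator converges in probability to $\mathbb E\,h(X)$. Proposition 1, applied to $a_j$ and to the coordinates of $\dot a_j$, gives

$$
U_N(\gamma_0)=F_N\big[a_j(\theta+\phi'-m_j)+q_j\big]+O_p(1/N),\qquad\dot U_N(\gamma_0)=B_j+o_p(1).
$$

Put $\omega_\eta(o)=\sup_{\|\gamma-\gamma_0\|\le\eta}\|\dot a_j(o;\gamma)-\dot a_j(o;\gamma_0)\|$. By (A.3), $\|\dot U_N(\gamma)-\dot U_N(\gamma_0)\|\le KF_N\omega_\eta$ whenever $\|\gamma-\gamma_0\|\le\eta$. By (R3) and dominated convergence, $F\omega_\eta\to0$ as $\eta\to0$. The mean value theorem and (R2) now yield

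$$
U_N(\widehat\gamma)=U_N(\gamma_0)+B_j^{\mathsf T}(\widehat\gamma-\gamma_0)+o_p(N^{-1/2})=F_N\Psi_j+o_p(N^{-1/2}).
$$

The three terms of $\Psi_j$ are square integrable. They have mean zero by Lemma 2, Proposition 1 and (R2), respectively. Subtracting the corresponding expansion for $j'$ gives

$$
\sqrt N(\widehat\tau_{j,j'}-\tau_{j,j'})=\frac{1}{\mathbb E\,h(X)}\,\frac1{\sqrt N}\sum_{i=1}^N\{\Psi_j(O_i)-\Psi_{j'}(O_i)\}+o_p(1).
$$

The ordinary central limit theorem gives (b), and (a) follows. ∎
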